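# Optimal Discovery with Overlapping Uniform Experts: Regret Lower Bounds and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimal discovery with probabilistic expert advice, a learner makes $T$ requests to $K$ experts. Each request returns a random item from an unknown set attached to that expert, and the learner wants as many distinct interesting items as possible. For disjoint sets, Bubeck, Ernst and Garivier showed that Good-UCB has regret $\tilde O(\sqrt T)$, and they left the overlapping case open. We settle that case for experts that sample uniformly from their sets. For every fixed $K\ge3$, the minimax regret is $T^{1-1/(K-1)}$ up to logarithmic factors. If each interesting item belongs to at most $r\ge2$ sets and $K\ge 2r+5$, it is $T^{1-1/r}$ up to logarithmic factors. One algorithm attains both rates without knowing the sizes of the sets. We also give a version that does not need $r$, and we show that Good-UCB can have linear regret with four overlapping uniform experts.

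## 1 Introduction

In a stochastic multi-armed bandit, the value of a pull does not depend on what earlier pulls returned. For a fixed number of arms, the minimax regret over $T$ rounds is then of order $\sqrt T$; see [6] for a survey.

This paper concerns a variant in which a pull returns an item, and an item is useful only the first time it is seen. Each arm, called an expert, draws uniformly from its own finite set. Some items are interesting, and the learner is scored by the number of distinct interesting items it collects. The sets may be the audiences of several websites, or the candidate failures of a power system proposed by several heuristics. In such applications the sets overlap, and the overlaps are not known in advance.

The discovery problem was introduced by Bubeck, Ernst and Garivier [7, 8]. Their first paper assumes that (i) no interesting item is shared by two experts, (ii) the supports have equal sizes, and (iii) the experts are uniform. It proves that the Good-UCB algorithm is optimal in the limit of large supports. It also asks what happens under weaker assumptions, and reports experiments suggesting that optimality may persist. The journal version [8] proves regret $O(\sqrt{KT\log T})$ under (i) alone, and gives a two-round example in which greedy choice is suboptimal without (i).

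Chen et al. [9] study uniform sampling from disjoint sets under the name of community exploration. Battiston, Favaro and Teh [4] propose a Bayesian method for populations with shared species. Raghunathan, Valiant and Zou [17], building on [16], predict the number of new items in future samples from several populations, with budget allocation as an application. Bandits with a concave objective are treated in [1, 5], but the confidence bounds used there do not account for the cost of learning intersections. To our knowledge, no regret rate for overlapping uniform experts has been published.

We keep assumption (iii) and drop (i) and (ii). Let $r$ be the largest number of experts that share an interesting item. For fixed $K$, we obtain the following minimax rates, up to logarithmic factors.

| Setting | Minimax regret |
|---|---|
| $K\le 3$, or $r\le2$ | $T^{1/2}$ |
| $K\ge4$, unrestricted overlap | $T^{1-1/(K-1)}$ |
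| $r\ge3$ and $K\ge2r+5$ | $T^{1-1/r}$ |

In the last two rows the upper and lower bounds differ by a factor of at most $O((\log T)^{1/3})$. The lower bound in the last row holds even when the sets have equal sizes and every item is interesting.

The exponents have a simple source. With $n$ draws from each of $d$ sets of size about $T$, an item is seen in all $d$ samples only once $n$ reaches about $T^{1-1/d}$. This alone does not cause regret, because the draws may be ones that the optimal allocation would make anyway. For the lower bound we construct instances that agree on all intersections of fewer than $d$ sets, such that *every* expert is strictly wasteful in one of them. For the upper bound we show that the intersection of all $K$ sets never has to be extrapolated in all $K$ coordinates. This is why the exponent involves $K-1$ and not $K$.

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the algorithm and its analysis. Section 5 treats an unknown overlap, Section 6 compares the algorithm with Good-UCB, and Section 7 lists the remaining gaps. The auxiliary proofs are in the Appendix.

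## 2 Model Definition

There are $K\ge2$ experts, indexed by $[K]=\{1,\dots,K\}$. An *instance* consists of nonempty finite sets $C_1,\dots,C_K\subset\mathbb N$ and a set $A\subseteq\bigcup_kC_k$ of interesting items. We write $p_k=1/|C_k|$.

In each round $t=1,\dots,T$ the learner picks an expert $k$. It observes an independent uniform element of $C_k$, and whether that element lies in $A$. A policy may be randomized and may depend on $K$ and $T$, but not on the instance. Let $T_k$ be the number of requests to expert $k$, and let $F$ be the number of distinct elements of $A$ observed.

Let $\mathrm{OPT}_T$ be the largest value of $E[F]$ among adaptive policies that know the instance. The regret of a policy is
$$R_T=\mathrm{OPT}_T-E[F].$$

**Definition 1.** An instance has *overlap at most $r$* if every element of $A$ lies in at most $r$ of the sets $C_k$. The minimax regret $\mathcal R(T,K,r)$ is the infimum over policies of the supremum of $R_T$ over these instances.

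The case $r=1$ is assumption (i), and $r=K$ is no restriction. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. Vector inequalities are coordinatewise, and $|x|=\sum_kx_k$.

We regard the answers of each expert as an i.i.d. sequence drawn in advance. For $x\in\mathbb R_+^K$ define, with $0^0=1$,
$$f(x)=\sum_{i\in A}\Big(1-\prod_{k:\,i\in C_k}(1-p_k)^{x_k}\Big).$$
For integer $x$, this is the expected number of discoveries from $x_k$ requests to each expert $k$. The function $f$ is nondecreasing and concave. Raising one coordinate by at most $1$ raises $f$ by at most $1$, so
$$f(\lfloor x\rfloor)\ge f(x)-K. \tag{1}$$

Let $f^*\le T$ be the maximum of $f$ over integer vectors with $|x|=T$. The next lemma, proved in Section 8.1, lets us work with $f$ in place of $F$.

**Lemma 1.** *Let $\Gamma=\sqrt{KT\ln(T+1)}$. Every policy, including one that knows the instance, satisfies $|E[F]-E[f(T_1,\dots,T_K)]|\le\Gamma$. Moreover, $f^*\le \mathrm{OPT}_T\le f^*+\Gamma$.*

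## 3 A Lower Bound

**Theorem 1.** *The following hold for all $T\ge C$.*

*(a) For all $K\ge2$ and $r\ge1$, $\ \mathcal R(T,K,r)\ge c\sqrt T$.*

*(b) For $K\ge4$, $\ \mathcal R(T,K,K)\ge c\,T^{1-1/(K-1)}$.*

*(c) For $r\ge3$ and $K\ge2r+5$, $\ \mathcal R(T,K,r)\ge c\,T^{1-1/r}$. This holds even for sets of equal size in which every item is interesting.*

*(d) For $K\ge5$ and unrestricted overlap, the minimax regret over sets of equal size in which every item is interesting is at least $c\,T^{1-1/(K-2)}$.*

Part (a) is the classical bandit bound; the reduction is in Section 8.4. The other parts are caused by overlap, and they hold even if the learner is told the sizes of the sets.

The proof attaches one instance to each expert $j$. In that instance every request to $j$ costs a fixed amount, which later requests cannot recover. The instances agree on their low-order intersections, so the first requests must be made blindly. Matching moments after Poissonization is a standard technique for symmetric properties of distributions [18]. Alternating perturbations that preserve low-order intersections are familiar from approximate inclusion–exclusion [14]. The main work is to make such perturbations exclude each expert in turn.

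*Proof of Theorem 1(b)–(d).*

**Profiles.** A *profile* assigns a rational mass $\nu(S)\ge0$ to each nonempty $S\subseteq[K]$, not all masses being zero. We call these sets $S$ *cells*, and put
$$\bar\nu(U)=\sum_{S\supseteq U}\nu(S).$$
A profile also specifies positive rational sizes $s_k\ge\bar\nu(\{k\})$.

Let $M$ be a multiple of all the denominators. The *$M$-fold instance* has, for each cell $S$, $M\nu(S)$ interesting items that belong exactly to the sets $C_k$ with $k\in S$. Each $C_k$ is then filled up to size $Ms_k$ with uninteresting items of its own.

For $z\in\mathbb R_+^K$ write $w_k=e^{-z_k}$ and $w^S=\prod_{k\in S}w_k$. Define
$$\varphi(z)=\sum_S\nu(S)(1-w^S),\qquad g_k(z)=\partial_k\varphi(z)=\sum_{S\ni k}\nu(S)w^S,\qquad \mu(z)=\max_k\frac{g_k(z)}{s_k}>0 .$$
We say that $z$ is *optimal for budget $b$* if it maximizes $\varphi$ subject to $\sum_ks_kz_k=b$. Since $\varphi$ is concave, a feasible $z$ is optimal if and only if
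$$g_k(z)=\mu(z)s_k\quad\text{whenever } z_k>0. \tag{2}$$
At an optimal point, using $te^{-t}\le1$,
$$\mu b=\sum_kz_kg_k=\sum_S\nu(S)\,w^S\sum_{k\in S}z_k\le\sum_S\nu(S).$$
Hence $\mu\to0$ as $b\to\infty$.

The following two lemmas are proved in Sections 8.2 and 8.3.

**Lemma 2.** *Suppose that $Ms_k\ge2$ for all $k$. Let $z^*$ be optimal for budget $T/M$, and let $\Delta_k=\mu(z^*)-g_k(z^*)/s_k\ge0$. On the $M$-fold instance, every policy satisfies*
$$R_T\ge\sum_k\Delta_kE[T_k]-\Gamma-3K .$$

We say that profiles *agree below order $d$* if they have the same sizes and the same $\bar\nu(U)$ for all $1\le|U|<d$.

**Lemma 3.** *Let two profiles agree below order $d\ge2$. Label the items of their $M$-fold instances by a uniformly random injection into $\{1,\dots,M\sum_ks_k\}$. For $1\le n\le M$, the two joint laws of the first $n$ answers of all experts are within total variation distance*
$$C'\Big(\frac1n+\frac nM+M\Big(\frac nM\Big)^d\Big),$$
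*where $C'$ depends only on the profiles.*

**Reduction to a finite construction.** We say that a profile *excludes* expert $j$ if, for all sufficiently large budgets, every optimal $z$ has $g_j(z)<\mu(z)s_j$. Suppose that $d\ge3$, that profiles $\nu^1,\dots,\nu^K$ agree below order $d$, and that $\nu^j$ excludes $j$ for each $j$. We claim that every policy has regret at least $cT^{1-1/d}$ on an instance of one of these profiles.

Fix $b$ so that all $K$ exclusions hold for budgets at least $b$. For each profile, the points that are optimal for some budget in $[b,2b]$ form a compact set. By continuity there is $\Delta>0$ such that, for every $j$, we have $\mu-g_j/s_j\ge\Delta$ on this set under $\nu^j$.

For large $T$, choose a common multiple $M$ of the denominators with $T/M\in[b,2b]$. Put $n=\lfloor c_0M^{1-1/d}\rfloor\le T$. For a small constant $c_0$ and large $T$, the distance in Lemma 3 is at most $1/(2K)$ for every pair of the profiles.

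Let $B_j$ be the event that expert $j$ receives at least $n/K$ of the first $n$ requests. Some $B_j$ always occurs, so there is a $j$ with $P(B_j)\ge1/K$ under $\nu^1$. This event is determined by the first $n$ answers of the experts and the randomness of the policy. Hence $P(B_j)\ge1/(2K)$ under $\nu^j$. By Lemma 2, the regret under $\nu^j$, averaged over labelings, is at least
$$\frac{\Delta n}{2K^2}-\Gamma-3K\ \ge\ c\,T^{1-1/d},$$
where we used $d\ge3$. Some labeling has at least this regret, which proves the claim.

It remains to construct the profiles. Let $W\subseteq[K]$, and let $\ell(S)$ be a polynomial of degree at most $e$ in the indicators $1\{k\in S\}$, $k\in W$. For $U\subseteq W$,
$$\sum_{S:\,U\subseteq S\subseteq W}(-1)^{|S|}\ell(S)=0\qquad\text{if }|U|<|W|-e, \tag{3}$$
because every monomial of $\ell$ omits some variable in $W\setminus U$. So adding $(-1)^{|S|}\ell(S)$ to the mass of each cell $S\subseteq W$ preserves $\bar\nu(U)$ whenever $1\le|U|<|W|-e$.

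**Construction for (b).** Let $\epsilon=4^{-K}$ and $s_k=6^K3^{-k}$. Define base masses
$$\beta(\{k\})=0,\qquad \beta(\{k,l\})=\epsilon^{\min(k,l)},\qquad \beta(S)=1\ \text{ for }|S|\ge3 .$$
For a given $j$, put $a_k=(1-\epsilon)\epsilon^k\,1\{k<j\}$ and
$$\nu^j(S)=\beta(S)-(-1)^{|S|}\sum_{k\in S}a_k .$$
For $k<l$ we have $a_k+a_l\le\epsilon^k$, and $\sum_ka_k\le\epsilon$. So all masses lie in $[0,2]$, and $\bar\nu^j(\{k\})\le2^K\le s_k$. By (3) with $W=[K]$ and $e=1$, the profiles agree below order $K-1$.

We show that $\nu^j$ excludes $j$ by bounding the terms of $g_j$. The cell $\{j\}$ has mass $a_j=0$. The other cells containing $j$ are of three kinds.

* *Pairs $\{j,k\}$ with $k>j$.* The term of such a pair also appears in $g_k\le\mu s_k$. Together these pairs contribute at most $\mu\sum_{k>j}s_k\le\mu s_j/2$.

* *Pairs $\{j,k\}$ with $k<j$.* Such a pair has mass $\epsilon^{k+1}$. Also
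$$\mu s_k\ge g_k\ge a_kw_k+\epsilon^{k+1}w_jw_k\ge\epsilon^kw_jw_k,$$
so its term is at most $\epsilon\mu s_k$. Together these pairs contribute at most $\epsilon\mu\,3^Ks_j/2\le\mu s_j/4$.

* *Cells with $|S|\ge3$.* For any $k<l$, the masses of $\{k\}$, $\{l\}$ and $\{k,l\}$ sum to $\epsilon^k$. Hence $\epsilon^kw_kw_l\le g_k+g_l$, and so $w_kw_l\le C\mu$. Multiplying these bounds over the three pairs of a triple in $S$ gives $w^S\le C\mu^{3/2}$.

Therefore $g_j\le\frac34\mu s_j+C\mu^{3/2}$. This is less than $\mu s_j$ when $\mu$ is small, and thus at every optimal point for a large budget. This proves (b).

**Construction for (c).** Identify the experts with $\mathbb Z_K$, and call $r+2$ consecutive experts a *window*. For two experts $k\ne l$ that share a window, fix one such window $W$. For $S\subseteq W$ write $s=|S|$ and $t=|S\cap\{k,l\}|$, and set
$$\delta^{k,l}(S)=(-1)^s\Big[\frac{(s-1)(s-2)}{r}+t(2-s)+\frac{(r-1)\,t(t-1)}2\Big].$$
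Set $\delta^{k,l}(S)=0$ for $S\not\subseteq W$. This function has three properties.

* It equals $-1$ on $\{k\}$ and $\{l\}$, equals $r-1$ on $\{k,l\}$, and vanishes on all other singletons and pairs.
* It vanishes when $s>r$. The only cases are $(s,t)=(r+1,1)$, $(r+1,2)$ and $(r+2,2)$, and the bracket is zero in each.
* By (3) with $e=2$, adding it preserves $\bar\nu(U)$ for $1\le|U|<r$.

Let $\beta$ give mass $1$ to every singleton, mass $H$ to every cell with $3\le|S|\le r$ that lies in a window, and mass $0$ to all other cells. Put $k=r+1$, $l=r+2$, $l'=r+3$ and $P=\{r,r+4,r+5\}$. Define
$$\nu^0=\beta+\delta^{0,k}+\frac13\sum_{m\in P}\big(\delta^{l,m}+\delta^{l',m}\big).$$
Choose the integer $H$ so large that every cell with $3\le|S|\le r$ that lies in a window has mass at least $1$. The smaller cells are as follows.

* The singletons of $0,k,l,l'$ have mass $0$. We call all other experts *ordinary*; their singletons have mass at least $1/3$.
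* The only pairs of nonzero mass are $\{0,k\}$ and the pairs $\{l,m\}$, $\{l',m\}$ with $m\in P$. These masses are positive.

So $\nu^0$ is nonnegative and has overlap at most $r$. Let $\nu^j$ be its rotation by $j$. Since $\beta$ is invariant under rotation, we may take the common size $s_m=\bar\beta(\{m\})$, which does not depend on $m$. The profiles then agree below order $r$, and no uninteresting items are needed.

By symmetry it suffices to show that $\nu^0$ excludes $0$. Let $z$ be optimal for a large budget, so that $\lambda=\max_mg_m$ is small. Suppose for contradiction that $g_0=\lambda$.

Every ordinary expert $m$ has $w_m\le3\lambda$. Since $K\ge2r+5$, no window contains $0$ together with $l$ or $l'$. So a cell of positive mass that contains $0$ but not $k$ contains two ordinary experts. All such cells contribute at most $C\lambda^2$ to $g_0$. This gives
$$\lambda=g_0\le Cw_k+C\lambda^2\qquad\text{and}\qquad 0\ge g_k-g_0\ge w_kw_lw_{l'}-C\lambda^2 .$$
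For small $\lambda$ we conclude that
$$w_k\ge c\lambda\qquad\text{and}\qquad w_kw_lw_{l'}\le C\lambda^2 . \tag{4}$$

A cell of positive mass that contains $l$ either contains an ordinary expert or equals $\{k,l,l'\}$. Hence $g_l\le C\lambda w_l+C\lambda^2$. By (2), either $w_l=1$ or $g_l=\lambda$. In both cases $w_l\ge c$ for small $\lambda$. The same argument gives $w_{l'}\ge c$. Thus $w_kw_lw_{l'}\ge c\lambda$, which contradicts (4) for small $\lambda$. This proves (c).

**Construction for (d).** Let $\beta$ give mass $1$ to singletons, $0$ to pairs and $K$ to larger cells. Put
$$\nu^j(S)=\beta(S)+(-1)^{|S|}\,1\{j\in S\}\,(2-|S|)\ \ge0,\qquad s_k=\bar\beta(\{k\}).$$
By (3) with $e=2$, these profiles agree below order $K-2$. Their sizes are equal, and they need no uninteresting items.

Under $\nu^j$, each singleton other than $\{j\}$ has mass $1$, so $w_k\le C\mu$ for $k\ne j$. Every cell of positive mass that contains $j$ has at least three elements. Hence $g_j\le C\mu^2$, and $\nu^j$ excludes $j$. This proves (d). $\square$

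## 4 Algorithm

The algorithm maintains a vector $y$ of committed requests, and has made $\lfloor y_k\rfloor$ requests to expert $k$. At each step it picks a final allocation $x\ge y$ with the largest upper confidence bound. It then moves $y$ toward $x$ until some coordinate doubles. Optimism and the doubling rule are standard [2, 13]. The additional ingredient is that the search is confined to
$$D(y)=\{x\in\mathbb R^K:\ x\ge y,\ |x|=T,\ \text{and } x_k\le2y_k\text{ for at least one }k\}.$$
This set is compact, and it is nonempty because $K\ge2$.

We first describe the estimator. Let $u(p,t)=1-(1-p)^t$. By inclusion–exclusion,
$$f(x)=\sum_{\emptyset\ne S\subseteq[K]}(-1)^{|S|+1}f_S(x),\qquad f_S(x)=\Big|A\cap\bigcap_{k\in S}C_k\Big|\prod_{k\in S}u(p_k,x_k).$$
We estimate each term by rescaling an observed intersection, as in capture–recapture with several lists [11]. The unknown $p_k$ are estimated by counting collisions [12].

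Let $L$ and $n_0$ be the parameters set in Algorithm 1. Given $y$ with all $y_k\ge n_0$, define the following.

* $n_k$ is the largest number of the form $2^in_0$, $i\ge0$, that is at most $y_k$.
* $Z_S$ is the number of interesting items that appear among the first $n_k$ answers of expert $k$ for every $k\in S$.
* To obtain $\hat p_k$, form $L$ disjoint groups of size $\lfloor n_k/L\rfloor$ from the first $n_k$ answers of expert $k$. Compute the fraction of pairs of equal answers in each group, and take a median.

Let $q(p;x,n)=u(p,x)/u(p,n)$, with $q(0;x,n)=x/n$. The estimates are
$$\hat f_S(x)=\min\Big\{Z_S\prod_{k\in S}q(\hat p_k;x_k,n_k),\ \min_{k\in S}x_k\Big\},\qquad \hat f(x)=\sum_{S\neq\emptyset}(-1)^{|S|+1}\hat f_S(x).$$
With $\rho(x)=\min_ky_k/x_k$, the confidence width is
$$W(x)=4^{K+3}\Big(\sqrt{LT}\,\rho(x)^{-d/2}+\frac{L\sqrt T}{\rho(x)}\Big). \tag{5}$$

---

**Algorithm 1: Boundary Upper Confidence Bound**

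1. **Input:** $K$, $T$, and a bound $r$ on the overlap ($r=K$ is always valid). Set
$$d=\max\{2,\min\{r,K-1\}\},\qquad L=\lceil16\ln T\rceil,\qquad n_0=\lceil T^{1-1/d}L^{1/d}\rceil .$$
2. Make $n_0$ requests to every expert, and set $y=(n_0,\dots,n_0)$.
3. Choose $x\in\arg\max_{D(y)}(\hat f+W)$. Let $\rho=\rho(x)$ and $\omega=\min\{1,\rho/(1-\rho)\}$.
4. Replace $y$ by $y+\omega(x-y)$. Make requests until each expert $k$ has received $\lfloor y_k\rfloor$ in total.
5. If $\omega<1$, return to step 3. Otherwise spend the remaining requests arbitrarily and stop.

---

The algorithm needs $2L\le n_0<T/K$, which holds for $T\ge C$. For smaller $T$ it may act arbitrarily.

**Theorem 2.** *Let $T\ge2$. On every instance with overlap at most $r$, Algorithm 1 satisfies*
$$R_T\le C\Big(T^{1-1/d}(\ln T)^{1/d}+\sqrt T\,(\ln T)^2\Big),\qquad d=\max\{2,\min\{r,K-1\}\}.$$

Together, Theorems 1 and 2 give all the rates stated in the Introduction. In particular, for $K\ge4$ and $T\ge C$,
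$$c\,T^{1-\frac1{K-1}}\ \le\ \mathcal R(T,K,K)\ \le\ C\,T^{1-\frac1{K-1}}(\ln T)^{\frac1{K-1}} .$$
The constants do not depend on the sizes of the sets.

The proof follows the value of the best final allocation that is still reachable. If that allocation lies outside $D(y)$, it contains the whole next step, and the step costs nothing. If it lies in $D(y)$, optimism applies. On $D(y)$ at most $K-1$ coordinates are extrapolated by a large factor, which leads to the following bound, proved in Section 8.5.

**Lemma 4.** *For $T\ge C$ there is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds. For all $y\ge(n_0,\dots,n_0)$ with $|y|<T$, and all $x\in D(y)$, we have $|\hat f(x)-f(x)|\le W(x)$.*

*Proof of Theorem 2.* Since $R_T\le T$, we may assume $T\ge C$. Define
$$V(y)=\max\{f(x):x\ge y,\ |x|=T\}.$$

**Initialization.** Let $x^*$ attain $f^*$, and let $\alpha=Kn_0/T$. The point $(1-\alpha)x^*+\alpha(T/K,\dots,T/K)$ has total $T$ and dominates the initial $y$. By concavity,
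$$V(n_0,\dots,n_0)\ge(1-\alpha)f^*\ge f^*-Kn_0. \tag{6}$$

**The loss in one step.** Consider a step from $y$ to $y'=y+\omega(x-y)$. Since $|y|<T$, we have $\rho<1$. For every $k$,
$$x_k-y_k\le\frac{1-\rho}{\rho}\,y_k,$$
with equality at a coordinate that attains $\rho$. Hence $y'\le2y$, and if $\omega<1$ then that coordinate doubles. Also $\omega\le2\rho$.

Let $x^\circ$ attain $V(y)$. There are two cases.

*Case 1: $x^\circ\notin D(y)$.* Then $x^\circ\ge2y\ge y'$, so $V(y')=V(y)$.

*Case 2: $x^\circ\in D(y)$.* On $\mathcal E$, the choice of $x$ gives
$$f(x^\circ)\le\hat f(x^\circ)+W(x^\circ)\le\hat f(x)+W(x)\le f(x)+2W(x).$$
The point $(1-\omega)x^\circ+\omega x$ has total $T$ and dominates $y'$. By concavity,
$$V(y)-V(y')\le\omega\big(f(x^\circ)-f(x)\big). \tag{7}$$

In both cases, on $\mathcal E$,
$$V(y)-V(y')\le4\rho W(x)=C\big(\sqrt{LT}\,\rho^{1-d/2}+L\sqrt T\big). \tag{8}$$

**Summing the steps.** Charge each step with $\omega<1$ to a coordinate that attains $\rho$. That coordinate doubles, so each coordinate is charged at most $\log_2T$ times. In particular, there are at most $K\log_2T+1$ steps.

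If coordinate $k$ is charged and has been charged $i$ times before, then $\rho=y_k/x_k\ge2^in_0/T$. Since $d\ge2$ and $(n_0/T)^d\ge L/T$,
$$\sqrt{LT}\,\rho^{1-d/2}\le n_0\,2^{-i(d/2-1)} .$$
The last step has $\rho\ge n_0/T$, so it obeys the same bound with $i=0$.

For $d\ge3$ these bounds sum to at most $Cn_0$. For $d=2$ they sum to at most $Cn_0\ln T\le C\sqrt T(\ln T)^2$. The terms $L\sqrt T$ in (8) sum to at most $C\sqrt T(\ln T)^2$.

The final $y$ has $|y|=T$, so $f(y)=V(y)$. By (1), (6) and (8), on $\mathcal E$,
$$f(T_1,\dots,T_K)\ge f^*-C\big(n_0+\sqrt T(\ln T)^2\big).$$
The complement of $\mathcal E$ costs at most $1$ in expectation, and Lemma 1 adds at most $2\Gamma$. $\square$

## 5 Robustness

The only information about the instance that Algorithm 1 uses is the bound $r$. A conservative bound is safe, but it raises the exponent in Theorem 2. The algorithm can instead read the overlap from its observations, at the price of replacing $r$ by $r+1$.

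Modify Algorithm 1 by taking $n_0=\lceil\sqrt{LT}\rceil$. At each step, let $\hat r$ be one more than the largest $|S|$ with $Z_S>0$, and let $\hat r=1$ if there is no such $S$. In (5), replace $d$ by $\hat d=\max\{2,\min\{\hat r,K-1\}\}$.

**Proposition 1.** *Let $T\ge2$. For every $r$ and every instance with overlap at most $r$, the modified algorithm satisfies*
$$R_T\le C\,T^{1-1/d_+}(\ln T)^2,\qquad d_+=\max\{2,\min\{r+1,K-1\}\}.$$

The modified algorithm thus keeps the optimal exponent for unrestricted overlap, and improves on it whenever $r\le K-3$. The proof is in Section 8.6.

## 6 Comparison with Good-UCB

Algorithm 1 plans for a given horizon, while Good-UCB does not use the horizon. For disjoint sets this makes little difference, because greedy choice is optimal at all horizons at once [8]. With overlap, ignoring the horizon can cause linear regret, even under assumptions (ii) and (iii).

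**Example 1.** Let $K=4$ and $s_k=6$ for all $k$. Give mass $2$ to each of the cells $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3,4\}$. Give mass $1$ to each of $\{2\}$, $\{3\}$ and $\{4\}$. Expert 1 has the highest proportion of interesting items, but each of its items is also held by two other experts.

**Proposition 2.** *On the $M$-fold instance of Example 1, with $M$ even, every policy whose choices do not depend on the horizon satisfies*
$$R_{M/2}+R_{18M}\ge\frac M{140}-C\sqrt{M\ln M}.$$

The proof is in Section 8.7. Good-UCB therefore loses a constant fraction of the optimal number of discoveries at one of these two horizons. Its optimality for large supports does not extend to overlapping sets. Algorithm 1, given either horizon, has regret $O(M^{2/3}(\ln M)^{1/3})$ on the same instance.

## 7 Conclusion

We have determined the minimax regret exponent of discovery with $K$ overlapping uniform experts, for every $K$. It is $1/2$ for two or three experts and $1-1/(K-1)$ for more. With overlap at most $r\ge2$ and $K\ge2r+5$, it is $1-1/r$.

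Several finer questions remain. The bounds differ by logarithmic factors. We have not optimized the dependence on $K$ of the constants or of the search in step 3. For $3\le r<K<2r+5$ we have not determined the exponent. For unrestricted overlap with sets of equal size and $K\ge5$, we have shown only that it lies between $1-1/(K-2)$ and $1-1/(K-1)$.

## 8 Appendix

### 8.1 Proof of Lemma 1

For an integer vector $x$ with $|x|=T$, let $F(x)$ be the number of distinct interesting items among the first $x_k$ answers of the experts $k\in[K]$. Its mean is $f(x)$, and changing one answer changes it by at most $1$. The bounded differences inequality [15] gives
$$E\,e^{\theta(F(x)-f(x))}\le e^{\theta^2T/8}\qquad\text{for all }\theta\in\mathbb R.$$
There are at most $(T+1)^K$ such vectors, so
$$E\max_x|F(x)-f(x)|\le\sqrt{\tfrac T2\ln\big(2(T+1)^K\big)}\le\Gamma .$$
Every policy has $F=F(T_1,\dots,T_K)$. This gives the first claim and $\mathrm{OPT}_T\le f^*+\Gamma$. The best fixed allocation gives $\mathrm{OPT}_T\ge f^*$. $\square$

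### 8.2 Proof of Lemma 2

For $p\le1/2$ and $t\ge0$, the inequality $\ln(1-p)\ge-p-p^2$ gives
$$0\le e^{-pt}-(1-p)^t\le tp^2e^{-pt}\le p .$$
Put $z_k=x_k/(Ms_k)$. Summing over items,
$$|f(x)-M\varphi(z)|\le\sum_{i\in A}\ \sum_{k:\,i\in C_k}p_k\le K .$$
Together with (1), this gives $f^*\ge M\varphi(z^*)-2K$.

If $|x|=T$, concavity and (2) give
$$M\varphi(z)-M\varphi(z^*)\le M\sum_kg_k(z^*)(z_k-z_k^*)=\sum_k\frac{g_k(z^*)}{s_k}x_k-\mu(z^*)T=-\sum_k\Delta_kx_k .$$
Hence $f^*-f(x)\ge\sum_k\Delta_kx_k-3K$. Take $x=(T_1,\dots,T_K)$ and apply Lemma 1. $\square$

### 8.3 Proof of Lemma 3

Take an independent $\mathrm{Poi}(2n)$ number of answers from each expert. By Chebyshev's inequality, all these numbers are at least $n$ except with probability at most $2K/n$. It therefore suffices to compare the two Poissonized samples, at an additive cost of $4K/n$.

In a Poissonized sample, the number of times that expert $k$ returns a given item of $C_k$ is $\mathrm{Poi}(2np_k)$. These counts are independent over experts and items. Put $\pi_k=1-e^{-2np_k}\le C'n/M$. For nonempty $U$, let $Y_U$ be the number of interesting items returned by exactly the experts in $U$.

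Given $(Y_U)$, the law of the labeled sample is the same under both profiles, for three reasons:

* The positive counts are independent Poisson variables conditioned to be positive.
* Expert $k$ has $M(s_k-\bar\nu(\{k\}))$ private uninteresting items under both profiles.
* The labels and the orders of the answers are uniformly random.

So it suffices to compare the two laws of $(Y_U)$.

The number of items of cell $S$ that are returned at least once is binomial, with $M\nu(S)$ trials and success probability at most $\sum_k\pi_k$. Given this number, the sets of experts that return these items are i.i.d. By [3], the total variation distance between $\mathrm{Bin}(m,\pi)$ and $\mathrm{Poi}(m\pi)$ is at most $\pi$. We replace each binomial by a Poisson variable of the same mean, at a total cost of $C'n/M$.

After this replacement the $Y_U$ are independent Poisson variables, with means
$$M\sum_{S\supseteq U}\nu(S)\prod_{k\in U}\pi_k\prod_{k\in S\setminus U}(1-\pi_k)=M\sum_{U'\supseteq U}(-1)^{|U'\setminus U|}\,\bar\nu(U')\prod_{k\in U'}\pi_k .$$
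The terms with $|U'|<d$ are the same for both profiles. So the means differ by at most $C'M(n/M)^d$. The distance between two Poisson laws is at most the difference of their means, and summing over $U$ completes the proof. $\square$

### 8.4 Proof of Theorem 1(a)

We use the classical lower bound for bandits [6]: for $K\ge 2$ and $T\ge K$, every policy has expected regret at least $c\sqrt T$ on some $K$-armed Bernoulli bandit.

Given means $\theta_1,\dots,\theta_K$, take fixed disjoint sets $C_k$ of size $N$. Let $A\cap C_k$ be a uniformly random subset of size $\lfloor\theta_kN\rfloor$. Up to total variation distance $CT^2/N$, the first $T$ answers of each expert $k$ are independent uniform labels carrying independent $\mathrm{Bernoulli}(\theta_k)$ marks. Also $\mathrm{OPT}_T\ge T\max_k\theta_k-CT^2/N$, and $F$ is at most the number of interesting answers.

By supplying random labels, we can therefore turn any discovery policy into a bandit policy. Its worst-case regret exceeds that of the discovery policy by at most $CT^3/N$. Letting $N\to\infty$ proves the claim. $\square$

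### 8.5 Proof of Lemma 4

**The event $\mathcal E$.** Fix the vector $(n_k)$. Under a uniform distribution, the collision indicators of distinct pairs of answers are pairwise independent. Each group has size $h\ge\max\{2,n_k/(2L)\}$. Its collision fraction therefore has mean $p_k$ and variance at most $p_k/\binom h2\le16L^2p_k/n_k^2$.

By Chebyshev's inequality, a group errs by more than $8L\sqrt{p_k}/n_k$ with probability at most $1/4$. By Hoeffding's inequality, the median satisfies
$$|\hat p_k-p_k|\le8L\sqrt{p_k}/n_k \tag{9}$$
except with probability $e^{-L/8}\le T^{-2}$.

We use the following facts from [10]. Multinomial counts are negatively associated. Negative association is preserved by independent unions, and by nondecreasing functions of disjoint groups of variables. Sums of negatively associated indicators obey the same Chernoff bounds as independent ones.

By these facts $Z_S$ is a sum of negatively associated indicators, and Bernstein's inequality gives
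$$|Z_S-E[Z_S]|\le\sqrt{2L\,E[Z_S]}+L \tag{10}$$
except with probability $2e^{-L}$.

Let $\mathcal E$ be the event that (9) and (10) hold for all $k$, all $S$, and all of the at most $(1+\log_2T)^K$ vectors $(n_k)$. Then $P(\mathcal E)\ge1-1/T$ for $T\ge C$. We work on $\mathcal E$ from now on.

**Sensitivity to $\hat p_k$.** Let $\varepsilon_k=8L\sqrt{x_k}/n_k$. We claim that if $\varepsilon_k\le1/4$, then
$$\Big|\ln\frac{q(\hat p_k;x_k,n_k)}{q(p_k;x_k,n_k)}\Big|\le2\varepsilon_k . \tag{11}$$
We drop the index $k$, and recall that $x\ge n\ge2$.

Suppose first that $px\ge1$. Then (9) gives $|\hat p/p-1|\le\varepsilon$. For $t\ge1$, the function $u(\cdot,t)$ is concave and increasing, and it vanishes at $0$. So $u(\hat p,t)/u(p,t)$ lies between $1$ and $\hat p/p$. Applying this with $t=x$ and $t=n$ bounds the left side of (11) by $|\ln(\hat p/p)|\le2\varepsilon$.

Suppose next that $px<1$. Then (9) gives $x|\hat p-p|\le\varepsilon$. Write
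$$q(p;x,n)=\frac xn\cdot\frac{v(p,x)}{v(p,n)},\qquad v(p,t)=\int_0^1(1-sp)^{t-1}\,ds .$$
For $2\le t\le x$ we have $v(0,t)=1$ and $-x/2\le\partial_pv\le0$. Every $p'$ between $p$ and $\hat p$ has $p'x\le5/4$, so $v(p',t)\ge3/8$. The two numbers $\ln(v(\hat p,t)/v(p,t))$, for $t=x$ and $t=n$, thus have the same sign and absolute value at most $4\varepsilon/3$. This proves (11).

**The error of one term.** Fix $S$, and put
$$Q=\prod_{k\in S}q(p_k;x_k,n_k),\qquad \hat Q=\prod_{k\in S}q(\hat p_k;x_k,n_k),\qquad x_S=\min_{k\in S}x_k,\qquad \varepsilon_S=\sum_{k\in S}\varepsilon_k .$$
Then $f_S(x)=Q\,E[Z_S]$. Since $u(p_k,x_k)\le p_kx_k$, we have $0\le f_S(x)\le x_S\le T$. We claim that
$$|\hat f_S(x)-f_S(x)|\le5\sqrt{LTQ}+4x_S\varepsilon_S . \tag{12}$$

The left side is at most $x_S$, so (12) holds if $\varepsilon_S>1/4$ or $LQ>T$. Otherwise (11) gives $\hat Q\le2Q$ and $|\hat Q/Q-1|\le4\varepsilon_S$. Truncation at $x_S$ cannot increase the error. So by (10),
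$$
\begin{aligned}
|\hat f_S(x)-f_S(x)|&\le\hat Q\,|Z_S-E[Z_S]|+f_S(x)\,|\hat Q/Q-1|\\
&\le2\sqrt{2LTQ}+2LQ+4x_S\varepsilon_S .
\end{aligned}
$$
As $LQ\le\sqrt{LTQ}$, this proves (12).

**Summing the terms.** Write $\rho=\rho(x)$. Since $x_k/n_k\le2x_k/y_k\le2/\rho$, we have
$$x_S\varepsilon_S\le16KL\sqrt T/\rho .$$
Concavity of $u(p,\cdot)$ gives $q(p_k;x_k,n_k)\le x_k/n_k\le2x_k/y_k$. Every $S$ falls under one of three cases.

* If $|S|\le d$, then $Q\le2^K\rho^{-d}$.
* If $|S|>r$, then $f_S=\hat f_S=0$.
* If $d<|S|\le r$, the definition of $d$ forces $S=[K]$ and $d=K-1$. Since $x\in D(y)$, one factor of $Q$ is at most $4$. Hence $Q\le2^{K+1}\rho^{-d}$.

Each of the fewer than $2^K$ terms therefore has error at most
$$5\cdot2^{(K+1)/2}\sqrt{LT}\,\rho^{-d/2}+64KL\sqrt T/\rho . \tag{13}$$
The sum of these errors is at most $W(x)$. $\square$

### 8.6 Proof of Proposition 1

We may assume $T\ge C$. The event $\mathcal E$ and the bound (12) require only $n_0\ge2L$, and do not involve $r$. We first show that on $\mathcal E$, for $x\in D(y)$, every term obeys (13) with $\hat d$ in place of $d$.

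If $|S|\le\hat d$, or if $S=[K]$ and $\hat d=K-1$, the argument of Section 8.5 applies unchanged. In the remaining case $|S|>\hat d\ge\hat r$. Choose $S'\subset S$ with $|S'|=\hat r$. By the definition of $\hat r$, we have $Z_S=Z_{S'}=0$. Hence
$$|\hat f_S(x)-f_S(x)|=f_S(x)\le f_{S'}(x)=|\hat f_{S'}(x)-f_{S'}(x)|,$$
and $S'$ has already been treated. So the confidence widths are valid.

Since $\hat r\le r+1$, we have $\hat d\le d_+$, and (8) holds with $d_+$ in place of $d$. All allocations considered satisfy $0\le f\le\sum_kf_{\{k\}}\le T$, so by (7) a step also loses at most $2\rho T$. Comparing $\rho$ with $(L/T)^{1/d_+}$ gives
$$\min\big\{\rho T,\ \sqrt{LT}\,\rho^{1-d_+/2}\big\}\le T^{1-1/d_+}L^{1/d_+}.$$
Each of the at most $K\log_2T+1$ steps thus loses at most $CLT^{1-1/d_+}$. The initialization, the rounding, the complement of $\mathcal E$ and Lemma 1 are handled as in Theorem 2. $\square$

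### 8.7 Proof of Proposition 2

At horizon $M/2$ the budget is $1/2$. At $z=(1/12,0,0,0)$ we have $g_1=6e^{-1/12}\ge5.5$, and $g_k\le5$ for $k\ne1$. By (2) this point is optimal, and $\Delta_k\ge1/12$ for $k\ne1$.

At horizon $18M$ the budget is $18$. At $z=(0,1,1,1)$ we have $g_1=6e^{-2}$, and $g_k=4e^{-2}+e^{-1}$ for $k\ne1$. By (2) this point is optimal, and $\Delta_1=(e^{-1}-2e^{-2})/6\ge1/70$.

Let $\xi\le M/2$ be the expected number of requests to expert 1 in the first $M/2$ rounds. It is the same for both horizons. Applying Lemma 2 at each horizon gives
$$R_{M/2}+R_{18M}\ge\frac{M/2-\xi}{12}+\frac\xi{70}-C\sqrt{M\ln M}\ge\frac M{140}-C\sqrt{M\ln M}.\qquad\square$$
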